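# SEPARATED DENOMINATORS FOR NONNEGATIVE BI-FORMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** By Artin's theorem, a nonnegative bi-form $f(x,y)$ becomes a sum of squares after multiplication by the square of a nonzero polynomial $h(x,y)$. We ask whether $h$ can be a product $h_1(x)h_2(y)$. For $m,n\ge2$ variables and even degrees $s,t\ge2$, we prove that this is possible for all nonnegative bi-forms if and only if one of $m,n,s,t$ equals $2$. In particular, it fails for bi-forms that are ternary quartic in each block, although these are sums of squares whenever either block is fixed. We extend the classification to any number of blocks. We also treat products of two or more nonsingular irreducible real affine varieties of positive dimension with real points. There, every nonnegative regular function has such a denominator if and only if there are exactly two factors and one is a curve.

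**Keywords.** Bi-form optimization; Hilbert's 17th problem; Sums of squares; Positive semidefinite factorization; Real curves.

**2020 Mathematics Subject Classification.** 11E25, 14P05, 90C23.

## 1. Introduction

Let $x\in\mathbb R^m$ and $y\in\mathbb R^n$. A bi-form $f(x,y)$ is a polynomial that is homogeneous of even degree $s$ in $x$ and of even degree $t$ in $y$. Hu [13] studied the problem

$$\min\ f(x,y)\quad\text{s.t.}\quad \|x\|_k=1,\quad \|y\|_l=1. \tag{1.1}$$

When $k=s$ and $l=t$, a number $\lambda$ is a lower bound for (1.1) exactly when the bi-form $f-\lambda\|x\|_s^s\|y\|_t^t$ is nonnegative. Under strict positivity hypotheses, [13, Theorems 3.7–3.9] certify this with a multiplier that depends only on $x$. At the optimal $\lambda$, only nonnegativity is available. Then [13, Theorem 3.10] appeals to Artin's theorem [1], and the multiplier mixes $x$ and $y$.

In this paper, we ask whether this mixing is necessary. We say that $f$ has a *separated denominator* if there are nonzero polynomials $h_1,h_2$ such that

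$$\big(h_1(x)h_2(y)\big)^2f(x,y)\ \text{ is a sum of squares of polynomials.} \tag{1.2}$$

The polynomials $h_1,h_2$ may depend on $f$, have any degree, and have real zeros. By Artin's theorem, (1.2) covers all multipliers $p(x)q(y)$ with nonzero nonnegative factors.

Condition (1.2) is also equivalent to a factorization $f=\operatorname{tr}(P(x)Q(y))$ with positive semidefinite rational matrices (Proposition 2.1). This is the positive counterpart of the decomposition $f=\sum_i(P^ix^s)(Q^iy^t)$ used throughout [13, Section 3].

The closest earlier results are the following.

- Choi, Lam and Reznick [8] determined when no denominator is needed. For $m,n\ge2$, this happens for all nonnegative bi-forms exactly when $m=t=2$ or $n=s=2$.
- If $t=2$ or $n=2$, a denominator in $x$ alone suffices, by Gondard and Ribenboim [10] and by Cassels [5], respectively. See [14, Theorem 5.2] for a refinement in two variables. Two factors can do more than one: if $p$ is a nonnegative form that is not a sum of squares, then $p(x)p(y)$ needs both.
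- Denominators must vanish at the so-called bad points [2, 9], and in general no finite list of denominators serves all forms of a given size [18]. Neither fact rules out (1.2).
- Sums of squares with separated *algebraic* coefficients govern semidefinite representability [4, 11, 22, 23]. By Hilbert's theorem [12], such a representation always exists when one block is ternary quartic.

Our first result answers the question for bi-forms.

**Theorem 1.1.** *Let $m,n\ge2$, and let $s,t\ge2$ be even. Every nonnegative bi-form with these parameters has a separated denominator if and only if $2\in\{m,n,s,t\}$.*

Thus Hilbert's exceptional case of ternary quartics does not survive. The obstruction there is arithmetic, and it adapts Scheiderer's Galois argument over $\mathbb Q$ [20].

Now consider $r$ blocks of variables, with denominators $h_1\cdots h_r$ having one factor for each block. A block is *binary* if it has two variables, and *quadratic* if the form has degree two in it.

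**Theorem 1.2.** *Fix $r$ blocks, each with at least two variables and an even degree at least two. Every nonnegative multi-form with these parameters has a separated denominator if and only if one of the following holds:*

1. *$r=1$;*
2. *$r=2$, and some block is binary or quadratic;*
3. *$r=3$, some block is binary, and a different block is quadratic.*

*In these cases, a denominator in a single block suffices.*

For general $k,l$, problem (1.1) is posed on a product of varieties rather than of projective spaces. The definition extends to this setting, with each $h_i$ a nonzero regular function on the $i$-th factor.

**Theorem 1.3.** *Let $r\ge2$, and let $V_1,\dots,V_r$ be nonsingular irreducible affine varieties over $\mathbb R$, each of positive dimension and with a real point. Every regular function that is nonnegative at the real points of $V_1\times\dots\times V_r$ has a separated denominator if and only if $r=2$ and one factor is a curve. If $r=2$ and $V_2$ is a curve with $V_2(\mathbb R)$ compact, a denominator on $V_1$ alone suffices.*

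The sufficiency parts of Theorems 1.1 and 1.2 follow from classical results. To our knowledge, their necessity parts and Theorem 1.3 are new.

The positive part of Theorem 1.3 rests on Theorem 4.2, which concerns a compact curve over an arbitrary real field $F\supseteq\mathbb R$. Scheiderer proved that statement for real closed $F$ [21], and his theorem on surfaces [19] covers products of two compact curves. We need $F=\mathbb R(V_1)$ in every dimension. Lemma 3.1 shows that passing from real closed fields to such fields is not automatic.

Section 2 collects three tools. Section 3 proves Theorems 1.1 and 1.2. Section 4 proves Theorem 1.3 and applies it to (1.1). Section 5 lists some open questions.

## 2. Preliminaries

For a ring $A$, we write $\Sigma A^2$ for its set of sums of squares. A field is *real* if $-1$ is not a sum of squares in it. We use two standard facts [3]:

- an element of a real field that is nonnegative in every ordering is a sum of squares;
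- by Tarski's principle, a polynomial inequality valid over a real closed field remains valid over every real closed extension.

**2.1. Separated denominators.** A multi-form has *type* $(n_1,d_1;\dots;n_r,d_r)$ if its $i$-th block has $n_i\ge2$ variables and it is homogeneous of even degree $d_i\ge2$ in that block. A type is *bad* if it contains a nonnegative multi-form without a separated denominator.

Clearing denominators shows that (1.2) says exactly that $f$ is a sum of squares in $\mathbb R(x)\otimes_{\mathbb R}\mathbb R(y)$.

**Proposition 2.1.** *A polynomial $f(x,y)$ has a separated denominator if and only if $f=\operatorname{tr}(P(x)Q(y))$ for symmetric matrices $P,Q$ of rational functions that are positive semidefinite wherever they are defined.*

*Proof.* If (1.2) holds, then $f=\sum_j(u_j(x)^Tv(y))^2$, where $v(y)$ is a vector of monomials divided by $h_2(y)$. Take $P=\sum_ju_ju_j^T$ and $Q=vv^T$.

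Conversely, diagonalization and Artin's theorem give $P=\sum_ju_ju_j^T$ over $\mathbb R(x)$ and $Q=\sum_iv_iv_i^T$ over $\mathbb R(y)$. Then $f=\sum_{i,j}(u_j^Tv_i)^2$. □

**Lemma 2.2.** (i) *If a multi-form has a separated denominator, so does the polynomial obtained by setting one variable in each block equal to $1$.*

(ii) *A bad type remains bad if some $n_i$ or $d_i$ is increased, or if a block is added.*

*Proof.* (i) Give the chosen variable in block $i$ a real value $c_i\ne0$ for which $h_i$ remains nonzero. Then rescale the other variables of that block by $c_i$.

(ii) Multiply a counterexample $f$ by even powers of variables to reach the larger type. Suppose that the product has a separated denominator. Absorb these powers into the $h_i$, and give the new variables real values for which all $h_i$ remain nonzero. This yields a separated denominator for $f$, a contradiction. □

**2.2. Initial forms.** Give the variables $z=(z_1,\dots,z_N)$ positive real weights. For a nonzero power series $g$, let $\operatorname{in}(g)$ be the sum of its terms of least weight. This is a polynomial, and $\operatorname{in}(gg')=\operatorname{in}(g)\operatorname{in}(g')$. The next lemma combines two familiar devices; compare [4, 18, 22].

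**Lemma 2.3.** *Let $F$ be a real field. Let $f,h\in F[[z]]$ be nonzero, and suppose that $\operatorname{in}(h)$ is a single term. If $h^2f$ is a sum of $L$ squares in $F[[z]]$, then $\operatorname{in}(f)$ is a sum of $L$ squares in $F[z]$.*

*Proof.* Since $F$ is real, the terms of least weight in a sum of squares do not cancel. Hence $z^{2\alpha}\operatorname{in}(f)=\sum_{j=1}^Lr_j^2$ for some $\alpha$ and some polynomials $r_j$. If $\alpha_i>0$, setting $z_i=0$ shows that $z_i$ divides every $r_j$. Divide by $z_i^2$ and repeat. □

If the weights within each block are linearly independent over $\mathbb Q$, then the initial form of a separated denominator is a single term.

**2.3. Matrix polynomials in one variable.** The next lemma is Cassels' theorem [5] in its known matrix version; see [25]. We include the reflection argument for completeness.

**Lemma 2.4.** *Let $F$ be a real field, and let $M$ be a symmetric matrix over $F[\tau]$. Suppose that $M(u)\succeq0$ for every real closure $R$ of $F$ and every $u\in R$. Then $M=V^TV$ for a rectangular matrix $V$ over $F[\tau]$.*

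*Proof.* Diagonalize $M$ by congruence over $F(\tau)$. By Tarski's principle, the diagonal entries are nonnegative in every ordering of $F(\tau)$, so they are sums of squares. Thus $M=V^TV$ over $F(\tau)$.

Suppose that $V$ has poles. Let $p$ be an irreducible polynomial of largest degree at which it has a pole, and let $v$ be a column with pole order $j\ge1$ at $p$. Write $p^jv=w+pu$, where $w\ne0$ is a polynomial vector of degree less than $\deg p$, and $u$ is regular at $p$. Since $v^Tv$ is a polynomial,

$$w^Tw=pp',\qquad p'\ne0,\qquad \deg p'<\deg p,\qquad p'+2w^Tu\equiv0\pmod p.$$

The orthogonal matrix $O=I-2ww^T/(pp')$ satisfies

$$O(p^jv)=pu-\frac{p'+2w^Tu}{p'}\,w\equiv0\pmod p.$$

So $O$ lowers the pole order of $v$ at $p$. For any other column $v'$, we have $w^Tv'/p=p^{j-1}v^Tv'-u^Tv'$, so $O$ does not raise the pole order of $v'$ at $p$. Elsewhere, poles can increase only at factors of $p'$, which have smaller degree.

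Repeatedly replacing $V$ by $OV$ therefore removes all poles in finitely many steps. □

## 3. Separated Denominators for Bi-Forms and Multi-Forms

We exhibit four bad types, and then show that they account for all bad types.

**3.1. A ternary biquartic form.** For $X,Y\in\mathbb R^4$, put

$$D=\begin{pmatrix}0&1&0&0\\1&0&1&0\\0&1&0&1\\0&0&1&0\end{pmatrix},\qquad q(\lambda;X,Y)=\det\begin{pmatrix}\lambda I-D&X&Y\\X^T&0&0\\Y^T&0&0\end{pmatrix}.$$

Suppose that $X,Y$ are independent. Then $q$ equals their Gram determinant times the characteristic polynomial of the compression of $D$ to the plane $\{X,Y\}^\perp$. Hence $q=q_2\lambda^2+q_1\lambda+q_0$, where the $q_i$ are biquadratic in $(X,Y)$, and both roots are real. The discriminant

$$\Delta(X,Y):=q_1^2-4q_0q_2$$

is therefore a nonnegative bi-form of bidegree $(4,4)$. Row and column operations give

$$\Delta(X,Y+cX)=\Delta(X,Y). \tag{3.1}$$

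**Lemma 3.1.** *Let $F=\mathbb R(\tau)$, let $X=(1,\tau,0,0)$, and let $E=X^\perp\subset F^4$. The ternary quartic $Y\mapsto\Delta(X,Y)$ on $E$ is not a sum of squares over $F$.*

*Proof.* Let $T$ be the compression of $D$ to $E$. Its characteristic polynomial is $\chi/(1+\tau^2)$, where

$$\chi=X^T\operatorname{adj}(\lambda I-D)X=(\lambda^3-2\lambda)+2\tau(\lambda^2-1)+\tau^2\lambda(\lambda^2-1).$$

As a quadratic in $\tau$, it has coprime coefficients. Its discriminant is $-4(\lambda^2-1)(\lambda^4-3\lambda^2+1)$, which is not a square in $\mathbb R(\lambda)$. By Gauss's lemma, $\chi$ is an irreducible cubic in $F[\lambda]$.

Fix a real closure $R$ of $F$. The self-adjoint operator $T$ has distinct eigenvalues $\mu_1<\mu_2<\mu_3$ in $R$. Let $Y_1,Y_2,Y_3$ be coordinates on $E\otimes R$ in a corresponding orthonormal eigenbasis. Then

$$q(\lambda;X,Y)=(1+\tau^2)\sum_{i=1}^3Y_i^2\prod_{j\ne i}(\lambda-\mu_j).$$

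Let $\{i,j,l\}=\{1,2,3\}$. On the plane $Y_i=0$, the number $\mu_i$ is a root of $q$. On that plane we therefore have $\Delta=\beta_i^2$, where

$$\beta_i:=\partial_\lambda q(\mu_i;X,Y)=(1+\tau^2)\big((\mu_i-\mu_l)Y_j^2+(\mu_i-\mu_j)Y_l^2\big). \tag{3.2}$$

In particular, $\Delta(X,\cdot)\ne0$.

Suppose that $\Delta(X,\cdot)$ is a sum of squares over $F$, and let $g^2$ be one of them. Then $g$ is a quadratic form. The binary form $\beta_2$ is indefinite, so it vanishes on two distinct lines over $R$. The form $g$ must vanish on both. Thus $g$ is a multiple of $\beta_2$ on the plane $Y_2=0$.

The plane $Y_i=0$ is the image of $\mu_iI-T$. So the two quadratic forms

$$Z\mapsto g\big((\mu I-T)Z\big),\qquad Z\mapsto\partial_\lambda q\big(\mu;X,(\mu I-T)Z\big)$$

are linearly dependent when $\mu=\mu_2$. In an $F$-basis of $E$, this dependence is the vanishing of $2\times2$ minors that belong to $F[\mu]$. Since $\chi$ is irreducible, these minors also vanish at $\mu_1$ and $\mu_3$.

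Hence $g$ is a multiple of $\beta_i$ on each of the three coordinate planes. By (3.2), it has no mixed terms. Write

$$g=c_1(\mu_2-\mu_3)Y_1^2+c_2(\mu_3-\mu_1)Y_2^2+c_3(\mu_1-\mu_2)Y_3^2.$$

The three proportionality conditions read $c_1+c_2=c_2+c_3=c_3+c_1=0$. Thus $g=0$. This holds for every summand, contradicting $\Delta(X,\cdot)\ne0$. □

The step that moves real zeros by Galois conjugation is taken from [20]. It remains to show that the obstruction persists when denominators in both blocks are allowed.

**Theorem 3.2.** *The bi-form*

$$f(x,y)=\Delta\big((x_1,x_2,x_3,0),\,(y_1,y_2,0,y_3)\big) \tag{3.3}$$

*is nonnegative, has type $(3,4;3,4)$, and has no separated denominator.*

*Proof.* Suppose that it has one. By Lemma 2.2, we may set $x_1=y_1=1$. Introduce coordinates

$$x_2=\tau,\qquad y_2=\tau+z,\qquad x_3=a,\qquad y_3=b.$$

Work in $F[a,b,z]$, where $F=\mathbb R(\tau)$ and all three variables have weight one. By (3.1),

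$$f=\Delta\big((1,\tau,a,0),\,(0,z,-a,b)\big).$$

Its terms have degree at least four. The part of degree four is

$$\Phi=\Delta\big((1,\tau,0,0),\,(0,z,-a,b)\big).$$

The vectors $(0,z,-a,b)$ form a complement of the line spanned by $X=(1,\tau,0,0)$. By (3.1), orthogonal projection onto $E$ identifies $\Phi$ with the quartic of Lemma 3.1. In particular, $\operatorname{in}(f)=\Phi$.

Write $h_1=\sum_ip_i(\tau)a^i$ and $h_2=\sum_jr_j(\tau+z)b^j$. Let $i$ and $j$ be the least indices with $p_i\ne0$ and $r_j\ne0$. Then

$$\operatorname{in}(h_1h_2)=p_i(\tau)r_j(\tau)\,a^ib^j,$$

which is a single term over $F$. By Lemma 2.3, $\Phi$ is a sum of squares over $F$. This contradicts Lemma 3.1. □

**Corollary 3.3.** *The bi-form (3.3) has a positive semidefinite factorization $\operatorname{tr}(P(x)Q(y))$ of size $6$, with $P$ semialgebraic and $Q$ polynomial. It has no positive semidefinite factorization of any size with $P$ and $Q$ rational.*

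*Proof.* Let $v(y)$ be the vector of the six quadratic monomials, and put $Q=vv^T$. By Hilbert's theorem [12], each $f(x,\cdot)$ has a positive semidefinite Gram matrix $P(x)$, which can be chosen semialgebraically. The second assertion follows from Proposition 2.1 and Theorem 3.2. □

**3.2. Three further bad types.** The forms

$$S=u^4v^2+v^4w^2+w^4u^2-3u^2v^2w^2,\qquad G=z^4+u^2v^2+v^2w^2+w^2u^2-4uvwz$$

are nonnegative and are not sums of squares [7].

**Proposition 3.4.** *The types $(2,4;2,4;2,4)$, $(2,2;2,2;2,2;2,2)$ and $(3,2;3,2;3,2)$ are bad.*

*Proof.* Treat each variable of $S$ as its own block, with weight one. By Lemma 2.3, $S$ has no separated denominator. It has degree four in each variable. Homogenizing each block and applying Lemma 2.2(i) gives the first type.

The same argument applies to $G(u+z,v+z,w+z,z)$. This quartic has degree two in each of $u,v,w$. It is nonnegative and vanishes at $(0,0,0,1)$, so it also has degree at most two in $z$. This gives the second type.

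For the third type, let $x,y,z\in\mathbb R^3$. For a permutation $\sigma$ of $\{1,2,3\}$, put $m_\sigma=\operatorname{sgn}(\sigma)x_{\sigma(1)}y_{\sigma(2)}z_{\sigma(3)}$. Consider

$$f=5\sum_\sigma m_\sigma^2-\Big(\sum_\sigma m_\sigma\Big)^2.$$

The product of the six $m_\sigma$ is $-\prod_i(x_iy_iz_i)^2\le0$. So they are neither all positive nor all negative. Hence $|\sum m_\sigma|$ is at most the sum of five of the $|m_\sigma|$, and the Cauchy–Schwarz inequality gives $f\ge0$.

Give $x_i,y_i,z_i$ a common weight $\omega_i>0$, with $\omega_1,\omega_2,\omega_3$ independent over $\mathbb Q$. Then $\operatorname{in}(f)=f$. By Lemma 2.3, it suffices to show that $f$ is not a sum of squares.

The form $f$ is homogeneous of degree two in each block and in each triple $(x_i,y_i,z_i)$. Any sum of squares decomposition therefore uses only linear combinations of the $m_\sigma$. Two distinct permutations of three elements differ by a single cycle, so the monomial $m_\sigma m_{\sigma'}$ determines the unordered pair $\{\sigma,\sigma'\}$. The Gram matrix is thus forced to be $5I_6-\mathbf 1\mathbf 1^T$, which has the eigenvalue $-1$. □

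**3.3. The classification.**

*Proof of Theorem 1.2.* Consider case 3. Write $f=z^TM(x,y)z$, where $y$ is binary of degree $t$ and $z$ is the quadratic block. Apply Lemma 2.4 to $M(x,(1,\tau))$ over $F=\mathbb R(x)$. Comparing highest terms shows that the resulting factor has degree at most $t/2$ in $\tau$. Homogenizing in $y$ and clearing denominators gives a denominator in $x$ alone.

Cases 1 and 2 follow in the same way, with $M$ scalar, or independent of $\tau$, or both.

Now suppose that none of the three cases holds. By Lemma 2.2(ii), it suffices to find a smaller or equal bad type.

- If $r=2$, use $(3,4;3,4)$.
- If $r\ge4$, use $(2,2;2,2;2,2;2,2)$.
- If $r=3$ and no block is binary, use $(3,2;3,2;3,2)$.
- If $r=3$ and no block is quadratic, use $(2,4;2,4;2,4)$.
- Otherwise $r=3$, one block is both binary and quadratic, and the other two are neither. Use $(3,4;3,4)$.

These types are bad by Theorem 3.2 and Proposition 3.4. □

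Theorem 1.1 is the case $r=2$.

## 4. Separated Denominators on Products of Varieties

**4.1. Curves over a real field.** Let $A$ be an $\mathbb R$-algebra. The set $\Sigma A^2$ is *Archimedean* if every $a\in A$ is *bounded*, meaning that $N\pm a\in\Sigma A^2$ for some integer $N$. We use three facts from [17, Chapters 5 and 6].

- The bounded elements form a subring.
- If $\Sigma A^2$ is Archimedean, then $\mathcal X=\operatorname{Hom}(A,\mathbb R)$ is compact, and every element that is strictly positive on $\mathcal X$ belongs to $\Sigma A^2$.
- If $V$ is an affine variety with $V(\mathbb R)$ compact, then $\Sigma\,\mathbb R[V]^2$ is Archimedean (Schmüdgen [24]).

The following partition of unity is known [15, 19].

**Lemma 4.1.** *Suppose that $\Sigma A^2$ is Archimedean. If $g_0,\dots,g_e$ are nonnegative on $\mathcal X$ and generate the unit ideal, then $\sum s_ig_i=1$ for some $s_i\in\Sigma A^2$.*

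*Proof.* Write $\sum a_ig_i=1$. The element $\sigma=\sum g_i$ is strictly positive on $\mathcal X$. Choose a polynomial $w$ in $\sigma$ that approximates $1/\sigma$ uniformly on $\mathcal X$, and put $s_i=w+a_i(1-w\sigma)$. Then $\sum s_ig_i=1$. For a sufficiently close approximation, all $s_i$ are strictly positive on $\mathcal X$. □

**Theorem 4.2.** *Let $C$ be a nonsingular irreducible affine curve over $\mathbb R$, with $C(\mathbb R)$ nonempty and compact. Let $F\supseteq\mathbb R$ be a real field, and put $F[C]=F\otimes_{\mathbb R}\mathbb R[C]$. If $f\in F[C]$ is nonnegative on $C(R)$ for every real closure $R$ of $F$, then $f\in\Sigma F[C]^2$.*

As in [21], we first restrict to bounded coefficients. The new ingredient is to transfer Cassels' theorem from the line to $C$ by taking norms along several projections.

*Proof.* We may assume that $f\ne0$.

*Step 1: bounded coefficients.* Let $H$ be the real holomorphy ring of $F$. It consists of the elements whose absolute value is bounded by one integer in all orderings. If $\sum a_j^2\in H$ with $a_j\in F$, then every $a_j$ lies in $H$. Consequently, an element of $H$ that is nonnegative in all orderings belongs to $\Sigma H^2$.

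So $\Sigma H^2$ is Archimedean. By the facts above, so is $\Sigma A^2$, where

$$A=H\otimes_{\mathbb R}\mathbb R[C].$$

Choose a finite-dimensional space $W\subset\mathbb R[C]$ with $f\in F\otimes W$. Since $C(\mathbb R)$ is Zariski dense, there are points $p_j\in C(\mathbb R)$ and a basis $b_j$ of $W$ with $b_j(p_i)=\delta_{ij}$. Then $f=\sum f(p_j)b_j$, and each $f(p_j)$ is a sum of squares in $F$. After dividing $f$ by the nonzero sum of squares $\sum f(p_j)$, we may assume that

$$f\in A,\qquad \sum_jf(p_j)=1. \tag{4.1}$$

Thus, for any homomorphism from $H$ to a field $\Omega$, the image $\bar f\in\Omega[C]$ is nonzero. The curve $C$ is geometrically irreducible, because it has a nonsingular real point. Hence $\bar f$ has finitely many zeros.

*Step 2: norms.* Embed $C$ in an affine space. For all real linear forms $\pi$ outside a proper algebraic set, $\mathbb R[C]$ is finite over $\mathbb R[\pi]$, and hence free of some rank $d$. Then $A$ is free of rank $d$ over the polynomial ring $H[\pi]$.

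Let $m_f$ denote multiplication by $f$ on $A$, and write

$$\det(ZI+m_f)=\sum_{j=0}^dc_jZ^{d-j},\qquad c_j\in H[\pi].$$

The Cayley–Hamilton theorem gives

$$fg_\pi=c_d,\qquad\text{where}\quad g_\pi=\sum_{j=0}^{d-1}c_j(-f)^{d-1-j}\in A. \tag{4.2}$$

For a homomorphism from $H$ to an algebraically closed field $\Omega$, and for $u\in\Omega$, the characteristic polynomial specializes to

$$\sum_{j=0}^d\bar c_j(u)Z^{d-j}=\prod_{\pi(q)=u}\big(Z+\bar f(q)\big)^{e_q}. \tag{4.3}$$

Here $e_q$ is the ramification index of $\pi$ at $q\in C(\Omega)$.

Take a real closure $R$ of $F$, and apply (4.3) with $\Omega=R(\sqrt{-1})$, $u\in R$ and $Z=0$. Each real point contributes a nonnegative factor, and so does each conjugate pair. Hence $c_d(u)\ge0$.

By Lemma 2.4, $c_d=\sum r_j^2$ with $r_j\in F[\pi]$. For $u\in\mathbb R$, we have $c_d(u)\in H$, and so $r_j(u)\in H$. Lagrange interpolation gives $r_j\in H[\pi]$. We conclude that

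$$fg_\pi\in\Sigma A^2. \tag{4.4}$$

*Step 3: $f$ and the $g_\pi$ generate the unit ideal.* Let $\mathfrak m$ be a maximal ideal of $A$ that contains $f$. Let $\Omega$ be an algebraic closure of $A/\mathfrak m$. The map $A\to\Omega$ consists of a homomorphism $H\to\Omega$ and a point $q\in C(\Omega)$ with $\bar f(q)=0$.

Choose $\pi$ as in Step 2 so that $\pi$ is unramified at $q$, and so that no other zero of $\bar f$ lies in the fiber through $q$. These are nonempty Zariski open conditions, because $C$ is nonsingular and $\bar f$ has finitely many zeros. Since $\mathbb R$ is infinite, a real linear form satisfies them.

For $u=\pi(q)$, the polynomial (4.3) then has a simple root at $Z=0$. By (4.2),

$$\bar g_\pi(q)=\bar c_{d-1}(u)\ne0.$$

Thus $g_\pi\notin\mathfrak m$. It follows that $f$ and finitely many of the $g_\pi$, say $g_1,\dots,g_e$, generate the unit ideal.

*Step 4: gluing.* A homomorphism $A\to\mathbb R$ consists of a homomorphism $H\to\mathbb R$ and a point of $C(\mathbb R)$. For each $p\in C(\mathbb R)$, we have $f(p)\in\Sigma H^2$. So the image $\bar f\in\mathbb R[C]$ is nonnegative on $C(\mathbb R)$.

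By (4.4), $\bar f\bar g_i$ is also nonnegative. Since $\bar f$ has finitely many zeros and $C(\mathbb R)$ has no isolated points, $\bar g_i$ is nonnegative.

Lemma 4.1 now gives $1=s_0f+\sum_is_ig_i$ with $s_i\in\Sigma A^2$. Multiplying by $f$ and using (4.4), we obtain

$$f=s_0f^2+\sum_{i=1}^es_i\,(fg_i)\in\Sigma A^2.\qquad\square$$

**4.2. The classification and generalized spheres.**

*Proof of Theorem 1.3.* Suppose that $r=2$ and $V_2$ is a curve. If $V_2(\mathbb R)$ is compact, apply Theorem 4.2 with $C=V_2$ and $F=\mathbb R(V_1)$. Its hypothesis holds by Tarski's principle. Clearing denominators gives a denominator on $V_1$ alone.

In general, let $C$ be the nonsingular projective model of $V_2$ with one pair of conjugate nonreal points removed. Then $C$ is affine and $C(\mathbb R)$ is compact. For a suitable nonzero $g\in\mathbb R[C]$, the function $g^2f$ is regular on $V_1\times C$. It is nonnegative at the real points by continuity. By the compact case, $f$ is a sum of squares in $\mathbb R(V_1)\otimes\mathbb R(V_2)$, as required.

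For the converse, choose a real point on each $V_i$, and regular functions that form local parameters there. Taylor expansion embeds $\mathbb R[V_i]$ in a power series ring. It also maps any identity on the product to an identity of power series in all the parameters. We choose positive weights that are independent over $\mathbb Q$ within each block, so that Lemma 2.3 applies to every separated denominator.

If $r\ge3$, take parameters $u,v,w$ from three different factors, each of weight one. The function $S(u,v,w)$ is nonnegative and equals its initial form. By Lemma 2.3, it has no separated denominator.

If $r=2$ and both dimensions are at least two, take parameters $u_1,u_2$ on $V_1$ and $v_1,v_2$ on $V_2$. Give $u_i$ and $v_i$ the same weight. Then

$$f=S(u_1v_2,\ u_2v_1,\ v_1v_2) \tag{4.5}$$

is nonnegative and equals its initial form. A separated denominator would make it a sum of squares of polynomials in the parameters. Setting $v_1=v_2=1$ would make $S(u_1,u_2,1)$ a sum of squares, which is false. □

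**Remark 4.3.** In (4.5), replace $S$ by any ternary form $p$ that is a sum of squares. Lemma 2.3 shows that, with any separated denominator, the resulting function needs at least as many squares as $p$ does. These numbers are unbounded [6]. Thus Pfister's bound [16] has no analogue for separated denominators when both factors have dimension at least two.

**Corollary 4.4.** *Let $m\ge2$ and $n=2$, let $k,l$ be even, and let $\lambda_*$ be the optimal value of (1.1). There is $h\in\mathbb R[x]$, not identically zero on the sphere $\|x\|_k=1$, such that $h^2(f-\lambda_*)$ is a sum of squares modulo the ideal*

$$\big(x_1^k+\dots+x_m^k-1,\ \ y_1^l+y_2^l-1\big).$$

*Proof.* Both hypersurfaces are nonsingular and irreducible, and the second is a curve with a compact real locus. Apply Theorem 1.3. □

For $l\ge4$, this curve has positive genus, so Lemma 2.4 cannot be applied through a rational parametrization.

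## 5. Conclusions

We determined when the denominator in Artin's theorem can always be chosen to respect a division of the variables into blocks. For multi-forms, one block may be arbitrary. The remaining blocks must form a case in which no denominator is needed, and the ternary quartic case is excluded. For a product of two varieties as in Theorem 1.3, the dividing line is dimension one.

Two questions remain open. First, our proofs give no degree bound for the denominator in Theorem 4.2. Second, the counterexample (4.5) is a sum of only four products $P_i(x)Q_i(y)$. We do not know whether every nonnegative sum of three such products has a separated denominator.
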